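# Provable Necessity of Rewinding for Lottery Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

The lottery ticket hypothesis asserts that a randomly initialized network contains a much smaller subnetwork that trains to the same accuracy in isolation. In large experiments, such subnetworks are found only after rewinding to an early step of dense training. It has been open whether they can be absent at initialization or are merely hard to find. This work proves that they can be absent. We give an explicit classification task on which a two-layer ReLU network with $N$ parameters, trained by clipped noisy gradient descent, reaches error $o(1)$. After two steps, a fixed subnetwork with $\mathrm{polylog}(N)$ parameters also trains to error $o(1)$. At initialization, every subnetwork with at most $N/\mathrm{polylog}(N)$ parameters stays at chance level, even if its mask is unstructured and chosen with full knowledge of the task and the initial weights. We also give lower bounds for longer training with retuned step sizes and weight decay.

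## 1 Introduction

Trained neural networks can usually be pruned to a small fraction of their weights, yet sparse networks are hard to train from scratch. The lottery ticket hypothesis (LTH) of Frankle and Carbin [8] reconciles these facts. It states that the initial network contains a sparse *winning ticket*, which matches the accuracy of the dense network when trained alone for at most the same number of steps. For larger networks, pruning no longer finds such tickets. The standard remedy is *rewinding*, which starts the subnetwork from an early iterate of the dense run [9, 10].

Experiments can only try particular pruning methods [11], so they cannot tell whether tickets are missing or undiscovered. Existing theory either constructs tickets or rules out masks that know little about the data. *Can a network that trains well have no sparse winning ticket at initialization, and yet have one a few steps later?*

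We answer this question affirmatively, for two-layer ReLU networks with both layers trained by clipped noisy gradient descent.

1. **Rewinding succeeds.** The dense network learns our task. After two steps, it can be cut down to a fixed set of $\mathrm{polylog}(N)$ parameters, which then learns the task with the same schedule.
2. **Every sparse mask fails at initialization.** This holds up to size $N/\mathrm{polylog}(N)$, however the mask is computed from the task and the initial weights.
3. **Retuning does not close the gap.** A lower bound of $N^{\Omega(1)}$ on the size needed to fit the labels with unit margin holds for arbitrary step sizes and weight decay, and for exponentially more steps than the dense run uses.

To our knowledge, this is the first proof that rewinding is necessary against all masks. The gap is the largest possible up to polylogarithmic factors.

In our task, the useful part of each neuron's first gradient is far below the noise. The dense network sums many neurons, so this signal dominates its output after one step. The second gradient then copies the signal from the output into individual neurons, after which width is no longer needed.

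The main difficulty lies in the lower bound. A mask can store the solution by selecting initial weights with suitable signs, so counting arguments do not apply. We show that the noise erases this information before the subnetwork can use it.

## 2 Related Work

**Lottery Ticket Analysis.** The strong LTH [14, 17, 3] shows that pruning a deeper and wider random network can approximate a target without any training. For trained tickets, [20] bounds the sample complexity of a correctly pruned network, and [6] shows that width can act as a parallel search for lucky neurons. The closest positive result is by Shi, Wei and Liang [18]. They prove that a sparse subnetwork chosen after one gradient step trains well, and remark that its neurons may not exist at initialization. They give no lower bound on tickets at initialization.

The closest negative result is by Kumar, Luo and Sellke [13]. They show that a sparse network that robustly interpolates noisy data needs a mask with large mutual information with the data. This limits pruning methods but does not exclude the existence of a good mask. Our bound places no restriction on this information. Poor gradient flow in sparse networks is studied empirically in [7].

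**Gradient-Based Learning and Its Limits.** We use the training model of Abbe and Sandon [2], and their technique of comparing training with a run on random labels. Abbe and Boix-Adserà [1] use sign symmetry to prove hardness of single fixed functions, including the sum of the input bits modulo 8, on which our task is based. Their argument needs a symmetric starting point, which a mask can destroy.

Our upper bound follows [5, 4, 18] in reading features from early gradients, in particular from the vectors $\mathbb E[yx\,\mathbb I[\langle w,x\rangle+b>0]]$ studied in [18]. Its last stage combines the perceptron argument [15] with linearization, as in [12].

## 3 Lottery Tickets with and without Rewinding

**Problem Setup.** We write $a=b\pm c$ for $|a-b|\le c$, and set $\mathrm{sign}(0)=1$. Asymptotics are in the input dimension $d$, and "w.h.p." means with probability $1-e^{-\Omega(d)}$. The network is
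$$f_\theta(x)=\sum_{j=1}^m a_j\,\sigma(h_j(x)),\qquad h_j(x)=\langle w_j,x\rangle+b_j,$$
where $\sigma(t)=\max(t,0)$ and $\sigma'(t)=\mathbb I[t>0]$. It has $N=m(d+2)$ parameters, initialized independently as
$$a_j^{(0)}\sim\mathrm{Unif}\{\pm1\},\qquad w_j^{(0)}\sim\mathcal N(0,\sigma_0^2I_d),\qquad b_j^{(0)}\sim\mathrm{Unif}\{\pm\sigma_0\}.$$
Its classification error and margin error are
$$\mathrm{err}(\theta)=\Pr[\mathrm{sign}f_\theta(x)\ne y]\ \le\ \mathrm{err}_1(\theta)=\Pr[yf_\theta(x)<1].$$

A *mask* is a vector $M\in\{0,1\}^N$, and its *size* is its number of ones. A neuron that keeps an incoming weight also keeps its bias. We need this convention only for the untrained subnetwork at step 0.

We use the hinge loss and clip each coordinate of each example's gradient to $[-A,A]$. The descent direction is
$$\Gamma(\theta)=\mathbb E\big[\mathrm{clip}_A\big(\mathbb I[yf_\theta(x)<1]\;y\,\nabla_\theta f_\theta(x)\big)\big].$$
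A *schedule* consists of step sizes $\eta_t\ge0$ and weight decays $\lambda_t\ge0$ with $\eta_t\lambda_t\le1$.

> **Algorithm 1 (Subnetwork Training via Noisy Gradient Descent).**
> Given a starting point $\theta^{(k)}$ and a mask $M$, replace $\theta^{(k)}$ by $M\odot\theta^{(k)}$. For $t=k+1,k+2,\dots$, draw a fresh $\xi^{(t)}\sim\mathcal N(0,I_N)$ and set
> $$Y_t=M\odot\big(\Gamma(\theta^{(t-1)})+\tau\xi^{(t)}\big),\qquad \theta^{(t)}=(1-\eta_t\lambda_t)\theta^{(t-1)}+\eta_tY_t .$$

The dense run has $k=0$ and the all-ones mask. The original LTH concerns $k=0$, while rewinding starts from a dense iterate with $k>0$.

**Assumption 3.1.** The dimension $d$ is odd and sufficiently large, and
$$d^{300}\le m\le2^{d/100},\qquad 0<\sigma_0\le d^{-7}m^{-1/2},\qquad \tau=d^{-5},\qquad A=d^{46}.$$

This assumption is in force throughout. We have not optimized the exponents.

**Data Distribution.** Let $z$ be uniform on $\{\pm1\}^d$, let $x=\kappa z$ with $\kappa=d^{-3}$, and let $S=\sum_iz_i$. Since $S$ is odd, the function
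$$\chi(z)=\sqrt2\sin(\pi S/4)$$
takes values in $\{\pm1\}$. Let $L$ be the largest integer such that $p:=\Pr[|S|=L]\ge d^5/\sqrt m$. The label is
$$y=\begin{cases}-\chi(z),&|S|=L,\\ \chi(z),&\text{otherwise.}\end{cases}$$
The flipped labels create a weak linear correlation $\mu=\mathbb E[yz_1]$, whose sign we denote by $\varsigma$. By Lemma D.1,
$$\mathbb E[y]=0,\qquad d^5/\sqrt m\le p\le d^6/\sqrt m,\qquad p/d\le|\mu|\le3p. \tag{1}$$

### 3.1 Warm Up: A Simple Setting with Random Signs

We first consider subnetworks whose initial signs carry no information. For $u\in\{\pm1\}^d$, let $u\cdot\theta$ be $\theta$ with every $w_j$ replaced by $u\odot w_j$. A random starting point is *sign-invariant* if these maps preserve its law.

An *optimizer* computes each iterate from the starting point and the noisy gradients $Y_t$ seen so far. It is *sign-equivariant* if applying $u$ to these inputs applies $u$ to all iterates. Algorithm 1, momentum and Adam are examples.

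**Theorem 3.2 (Simple Setting).** *Fix a mask of size $s\ge1$ and a number of steps $T'$ with $sT'\le m/d^{120}$. Train the subnetwork from a sign-invariant starting point with a sign-equivariant optimizer. With probability at least $1-d^{-2}$, every iterate has error at least $0.49$.*

This covers random pruning, magnitude pruning of the initial weights, and any mask followed by re-initialization. It also allows any rescaling of the layers. It does not cover lottery tickets, whose masks depend on the initial signs. For example, a mask can keep only positive weights and thus reveal the hidden direction $\mathbf 1=(1,\dots,1)$.

### 3.2 Core Concepts

The *reference schedule* has no weight decay and runs for $T+2$ steps, where
$$T=d^{20},\qquad \eta_1=\frac{8}{m\kappa^2|\mu|},\qquad \eta_2=d^{45},\qquad \eta_t=\eta:=d^{-40}\quad(t\ge3).$$

**Definition 3.3 (Ticket Size).** Given the dense iterate $\theta^{(k)}$, a mask is *winning at step $k$* if Algorithm 1, run with the rest of the reference schedule, produces an iterate of error at most $1/d$ with probability at least $1/2$. Let $s_k$ be the least size of such a mask.

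The next notion describes a neuron that cannot detect $\chi$, however it is pruned.

**Definition 3.4 (Blind Weights).** Let $\beta=2^{-d/25}$. A vector $w\in\mathbb R^d$ is *blind* if
$$\big|\mathbb E\big[\chi(z)\,q(z)\,\mathbb I[\langle M'\odot w,z\rangle>b]\big]\big|\le2\beta$$
for all $M'\in\{0,1\}^d$, all $b\in\mathbb R$ and all $q\in\{1,z_1,\dots,z_d\}$.

**Definition 3.5 (Regular Initialization).** An initialization is *regular* if the following hold for every $j$:

1. $\|w_j^{(0)}\|_\infty\le\sigma_0\sqrt d$.
2. For all $c,v\ge0$, the vector $cw_j^{(0)}+vZ$ is blind with probability at least $1-2^{-d/10}$ over $Z\sim\mathcal N(0,I_d)$.

**Definition 3.6 (Forgetting Time).** The accumulated noise of a schedule is given by $v_0=0$ and $v_t^2=(1-\eta_t\lambda_t)^2v_{t-1}^2+\eta_t^2\tau^2$. For a mask of size $s\ge1$, the *forgetting time* $t^*$ is the first $t$ with $v_t\ge d^3\sqrt s\,\sigma_0$. It is infinite if there is no such $t$.

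### 3.3 Provable Separation via Rewinding

**Theorem 3.7 (Main Result).** *Train with the reference schedule.*

*(a) Fix $r$ with $d^{80}\le r\le m$. Take two dense steps, keep only the first $r$ neurons, and continue training. Then w.h.p.*
$$\frac1T\sum_{t=2}^{T+1}\mathrm{err}(\theta^{(t)})\le\frac1T\sum_{t=2}^{T+1}\mathrm{err}_1(\theta^{(t)})\le\frac1d .$$

*(b) Suppose $\sigma_0\le1/m$. W.h.p. over the initialization, the following holds for every mask of size at most $m/d^{141}$. If the subnetwork is trained from step 0, then with probability at least $1-1/d$,*
$$\mathrm{err}(\theta^{(t)})\ge0.49\qquad\text{for all }0\le t\le T+2 .$$

The case $r=m$ of part (a) is the dense run. Together, the two parts give $s_2\le d^{82}$ and $s_0>m/d^{141}$ w.h.p. For $m=\lfloor2^{d/100}\rfloor$ this reads
$$s_2\le\mathrm{polylog}(N),\qquad s_0\ge N/\mathrm{polylog}(N).$$
For any fixed $\epsilon>0$, a sufficiently large width polynomial in $d$ gives $s_2\le N^{\epsilon}$ and $s_0\ge N^{1-\epsilon}$.

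The mask in part (a) is fixed in advance. By Theorem 3.2, this same mask fails from step 0 under any rescaling of the layers and any sign-equivariant optimizer, when $r=d^{80}$. Its success therefore comes from what the dense network learns in two steps.

**Proof Sketch.** For part (a), the first step moves every active neuron slightly along $\pm\mathbf 1$. These movements add up in the output, while the noise averages out.

**Lemma 3.8 (Signal Amplification).** *W.h.p., the dense network satisfies $f_{\theta^{(1)}}(x)=2\varsigma S\pm\frac12$ for every input.*

The examples with nonzero hinge gradient are now exactly those with $y\ne\varsigma\,\mathrm{sign}(S)$. Their gradient along $\mathbf 1$ is well above the noise, so the second step turns many neurons into threshold functions of $S$. Define
$$R=\eta_2\tau=d^{40},\qquad \gamma=\frac1{2d}\Big(\frac{\mathbb E|S|}{d}-|\mu|\Big)=\Theta(d^{-3/2}).$$

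**Lemma 3.9 (Feature Emergence).** *Fix $d^{80}\le r\le m$. W.h.p., for every $e\in\{\pm1\}$ and $k\in\{0,2,\dots,d+1\}$, at least $r/d^2$ of the first $r$ neurons satisfy*
$$a_j^{(2)}\ge R/2\qquad\text{and}\qquad h_j^{(2)}(x)=R\gamma\,\big(k-eS\pm\tfrac12\big)\quad\text{for every input.}$$

These neurons give the linearized subnetwork a margin, and a perceptron argument completes part (a).

For part (b), a sparse subnetwork initially has $|f|<1$. In this range the hinge loss is linear, so the neurons do not interact, and blind neurons receive almost no gradient. The subnetwork leaves this range only through noise, which by then has hidden its initial signs. Theorem 3.2 applies from that point on.

**Lemma 3.10 (Forgetting).** *Fix a regular initialization, a mask of size $s\ge1$, and a schedule of length $T'$ with $sT'\le m/d^{120}$. Suppose that $\sigma_0\le1/(sd)$ and that $v_t\le1/(sd)$ for all $t<t^*$. With probability at least $1-1/d$, all iterates before $t^*$ have $\mathrm{err}_1=1$, and all iterates from $t^*$ on have $\mathrm{err}\ge0.49$.*

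The complete proofs are in Appendices B and C.

## 4 Applications to Other Training Protocols

### 4.1 Retuned Schedules

A sparse network may need different hyper-parameters from the dense one. We therefore let the schedule, like the mask, depend on the task and the initialization.

**Theorem 4.1 (Retuned Schedules: Main Result).** *W.h.p. over the initialization, the following holds for every mask of size $s\ge1$ and every schedule of length $T'$ such that*
$$s\le(d^4\sigma_0)^{-2/3},\qquad sT'\le m/d^{120}.$$
*With probability at least $1-1/d$, every iterate has margin error at least $0.49$. On the same event, the classification error is at least $0.49$ from the first step with $\eta_t\ge d^8\sqrt s\,\sigma_0$ onward.*

*Proof.* The initialization is regular w.h.p. by Lemma C.1. The bound on $s$ gives $\sigma_0\le d^3\sqrt s\,\sigma_0\le1/(sd)$, so Lemma 3.10 applies. If $\eta_t\ge d^8\sqrt s\,\sigma_0$, then $v_t\ge\eta_t\tau\ge d^3\sqrt s\,\sigma_0$, and hence $t\ge t^*$. ∎

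The first condition allows $s=m^{1/3}$ for every $\sigma_0$ in Assumption 3.1, and $s=m^{2/3}/d^3$ for $\sigma_0=1/m$. It is implied by the second condition when $\sigma_0\le m^{-3/2}$. In contrast, the rewound ticket reaches margin error $1/d$ with $\mathrm{poly}(d)$ parameters and steps.

### 4.2 Mini-Batch Training

**Proposition 4.2.** *In a run of $T'$ steps, replace the expectation in $\Gamma$ by an average over $B\ge NT'd^{110}$ fresh examples per step. Theorems 3.2, 3.7 and 4.1 still hold, with the failure probabilities over training increased by at most $d^{-4}$.*

*Proof.* Condition on the batches and apply Lemma D.2, taking the expectation under the population run. Its iterates are independent of the batches. Averaged over the batches, the squared sampling error is therefore at most $NA^2/B$ per step. By Jensen's inequality, the two runs are within total variation distance $\frac{A}{2\tau}\sqrt{NT'/B}\le d^{-4}$. ∎

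## 5 Further Implications and Conclusion

**The Role of Overparameterization.** Frankle and Carbin [8] also conjectured that dense networks are easier to train because they offer more candidate subnetworks. This explanation fails in our example. Width is used to measure a weak signal, and the neurons that later form the ticket need no special initial values.

**Pruning at Initialization.** No improvement in pruning criteria can find a very sparse ticket at initialization on every task where rewinding finds one. In our example, even an exhaustive search over masks fails.

**Conclusion.** We proved that two steps of dense training can reduce the smallest winning ticket from almost the whole network to polylogarithmic size. Two questions remain. (1) Does a similar separation hold when mini-batch sampling is the only source of noise? (2) Can the lower bound be extended to a constant fraction of the weights? Appendix A describes the scope of the results.

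# Appendix

Appendix A lists limitations. Appendix B proves the upper bounds, Appendix C proves the lower bounds, and Appendix D contains the auxiliary lemmas.

## A Limitations

**The Construction.** This is a worst-case example, and it makes no claim about particular benchmarks. The task depends on the width. The proofs use the hinge loss, a small first-layer initialization, and inputs that are small relative to the bias input.

**The Noise.** Independent additive gradient noise is essential to the lower bounds. A mask may be computed from earlier training runs, as in iterative magnitude pruning. It may not depend on the noise of the run in which it is evaluated.

**Cases Not Covered.** We allow rescaling of the surviving weights only in the sign-invariant setting of Theorem 3.2. Before the forgetting time, Theorem 4.1 controls only the margin error. Theorem 3.7 controls the classification error at every step.

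## B Training after Rewinding

Write $f_t=f_{\theta^{(t)}}$, and let $\xi_{w_j}^{(t)},\xi_{b_j}^{(t)},\xi_{a_j}^{(t)}$ be the blocks of the noise. By (1), the first-step noise scale $v=\eta_1\tau=8d/(m|\mu|)$ satisfies
$$2d^{-5}/\sqrt m\le v\le8d^{-3}/\sqrt m,\qquad \sigma_0\le v/(2d^2). \tag{2}$$
Let $\mathcal E$ be the event that all coordinates of $w_j^{(0)}/\sigma_0$ and of $\xi^{(1)},\dots,\xi^{(T+2)}$ have absolute value at most $\sqrt d$. It fails with probability at most $2N(T+3)e^{-d/2}$. All deterministic bounds in this appendix are on $\mathcal E$.

### B.1 Signal Amplification

*Proof of Lemma 3.8.* Condition on an initial first layer satisfying the bound in $\mathcal E$. Then $|\langle w_j^{(0)},x\rangle|\le\sigma_0d^{-3/2}$. So $|h_j^{(0)}|\le2\sigma_0$, and the activation indicator of neuron $j$ equals $I_j=\mathbb I[b_j^{(0)}>0]$ on every input. We may also assume $\sum_jI_j=m/2\pm\sqrt{md}$, which holds w.h.p.

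Hoeffding's inequality over the signs $a_j^{(0)}$ gives $\Pr[|f_0(x)|\ge1]\le2\exp(-1/(8m\sigma_0^2))$. Hence w.h.p. $|f_0|<1$ on all $2^d$ inputs. Clipping is inactive, and the blocks of $\Gamma(\theta^{(0)})$ are
$$\Gamma_{w_j}=a_j^{(0)}I_j\kappa\mu\mathbf 1,\qquad \Gamma_{b_j}=0,\qquad \Gamma_{a_j}=I_j\kappa\mu\langle w_j^{(0)},\mathbf 1\rangle .$$
Let $\delta=\eta_1\kappa^2\mu S=8\varsigma S/m$. Then
$$h_j^{(1)}(x)=h_j^{(0)}(x)+a_j^{(0)}I_j\delta+v\big(\langle\xi_{w_j}^{(1)},x\rangle+\xi_{b_j}^{(1)}\big). \tag{3}$$
Since $|\delta|\le8d/m=o(v)$, it follows from (2) that
$$|h_j^{(1)}(x)|\le2v\sqrt d,\qquad |a_j^{(1)}-a_j^{(0)}|\le2v\sqrt d. \tag{4}$$

Fix $x$, and let $X_j$ be $a_j^{(0)}$ times the ReLU of the right side of (3). Over $a^{(0)}$ and $\xi^{(1)}$, the $X_j$ are independent and have sub-Gaussian norm $O(v)$. Their sum is therefore within $vd\sqrt m\le8d^{-2}$ of its mean, except with probability $e^{-\Omega(d^2)}$.

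To compute the mean, let $\psi(t)=\mathbb E\,\sigma(t+v\sqrt{1+\kappa^2d}\,Z)$ with $Z\sim\mathcal N(0,1)$. We have $\psi(t)-\psi(-t)=t$ and $0\le\psi''\le1/v$. Thus
$$\mathbb EX_j=\frac{\psi(h_j^{(0)}+I_j\delta)-\psi(h_j^{(0)}-I_j\delta)}2=\frac{I_j\delta}2\pm\frac{2\sigma_0|\delta|}v .$$
Summing gives
$$\sum_j\mathbb EX_j=2\varsigma S\pm\big(4d\sqrt{d/m}+8/d\big).$$
Finally, (4) gives $|f_1(x)-\sum_jX_j|\le4mv^2d=O(d^{-5})$. A union bound over the inputs completes the proof. ∎

### B.2 Feature Learning

*Proof of Lemma 3.9.* Since $|S|\ge1$, Lemma 3.8 gives $|f_1|>1$ and $\mathrm{sign}f_1=\varsigma\,\mathrm{sign}(S)$. Hence
$$y\,\mathbb I[yf_1<1]=\tfrac12\big(y-\varsigma\,\mathrm{sign}(S)\big).$$
Clipping is inactive by (4). Suppose neuron $j$ is active on all inputs at $\theta^{(1)}$. Using $\mathbb E[\mathrm{sign}(S)z_i]=\mathbb E|S|/d$, we get $\Gamma_{b_j}=0$ and $\Gamma_{w_j}=-\varsigma a_j^{(1)}\kappa d\gamma\mathbf 1$. Since $\eta_2\kappa^2d=R$,
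$$h_j^{(2)}(x)=h_j^{(1)}(x)-\varsigma a_j^{(1)}R\gamma S+R\big(\langle\xi_{w_j}^{(2)},x\rangle+\xi_{b_j}^{(2)}\big). \tag{5}$$
For every neuron, (4) and $\eta_2v\sqrt d=o(1)$ give
$$a_j^{(2)}=\bar a_j+R\xi_{a_j}^{(2)},\qquad |\bar a_j|\le2, \tag{6}$$
where $\bar a_j$ is determined by $\theta^{(1)}$.

Say that neuron $j$ has *type* $(e,k)$ if
$$\varsigma a_j^{(0)}=e,\qquad \xi_{b_j}^{(1)}\ge1,\qquad \xi_{a_j}^{(2)}\ge1,\qquad |\xi_{b_j}^{(2)}-k\gamma|\le\gamma/4,\qquad \|\xi_{w_j}^{(2)}\|_1\le2d .$$
These five events are independent, and $k\gamma\le1$. So each type has probability $\Omega(\gamma)=\Omega(d^{-3/2})$, independently across neurons. By Chernoff's bound, w.h.p. every type occurs at least $r/d^2$ times among the first $r$ neurons.

Consider a neuron of type $(e,k)$. By (3),
$$h_j^{(1)}\ge v(1-d^{-3/2})-2\sigma_0-8d/m>0,$$
so (5) applies. By (4),
$$\big|h_j^{(2)}(x)/R-\gamma(k-eS)\big|\le\frac{2v\sqrt d}R+2\gamma vd^{3/2}+2d^{-2}+\frac\gamma4\le\frac\gamma2 .$$
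Also, (6) gives $a_j^{(2)}\ge R-2\ge R/2$. ∎

### B.3 Learning an Accurate Classifier

*Proof of Theorem 3.7(a).* From now on, $f_t$ and all parameter vectors refer to the first $r$ neurons. For $2\le t\le T+2$, let $\Delta_t=\theta^{(t)}-\theta^{(2)}$ and $\Gamma_t=\Gamma(\theta^{(t)})$.

**Size of the updates.** Every coordinate of $\theta^{(2)}$ is at most $3d^{45}$ in absolute value. Afterwards each coordinate moves by at most $D:=2T\eta A=2d^{26}$, so each $h_j(x)$ moves by at most $2D$. All coordinates of $\nabla f_t(x)$ are therefore at most $8d^{45}\le A$, and clipping is inactive. With $K=A\sqrt{r(d+2)}$, we have
$$\|\Gamma_t\|\le K,\qquad \tau\|\xi^{(t)}\|\le K/A,\qquad \|\Delta_t\|\le2T\eta K. \tag{7}$$

**A direction with margin.** For odd $\ell\in[1,d]$,
$$\mathbb I[eS=\ell]=\mathbb I[eS<\ell+1]-\mathbb I[eS<\ell-1].$$
Since $y$ is a function of $S$, we can write $y=\sum_{e,k}\alpha_{e,k}\mathbb I[eS<k]$ with $d+3$ terms and $|\alpha_{e,k}|\le2$.

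For each $(e,k)$, choose $n=\lceil r/d^2\rceil$ neurons from Lemma 3.9. Let $U$ have entry $\alpha_{e,k}/(na_j^{(2)})$ at the bias of each chosen neuron, and zeros elsewhere. Since $R\gamma/2>2D$, a chosen neuron keeps the activation pattern $\mathbb I[eS<k]$ throughout training. It also satisfies $a_j^{(t)}/a_j^{(2)}=1\pm2D/R$. Hence, for every input and every $t$,
$$y\langle\nabla f_t(x),U\rangle\ge1-\frac{4(d+3)D}R\ge\frac12,\qquad K\|U\|\le\frac{4K}{R}\sqrt{\frac{d+3}n}\le5d^8. \tag{8}$$

**Linearization.** Given $\theta^{(1)}$, the values $h_j^{(2)}(x)$ are independent Gaussians of variance at least $R^2$. Each lies in $[-2D,2D]$ with probability at most $2D/R$. Since $rD/R\ge d^{66}$, w.h.p. at most $4rD/R$ of them lie in this interval, simultaneously for all $x$.

The contribution of neuron $j$ to $f_t-f_2-\langle\nabla f_t,\Delta_t\rangle$ is
$$a_j^{(2)}h_j^{(2)}\big(\sigma'(h_j^{(t)})-\sigma'(h_j^{(2)})\big)-\big(a_j^{(t)}-a_j^{(2)}\big)\sigma'(h_j^{(t)})\big(h_j^{(t)}-h_j^{(2)}\big).$$
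The first term vanishes unless $|h_j^{(2)}|\le2D$, and $|a_j^{(2)}|\le2R\sqrt d$ by (6). The second term is at most $2D^2$ in absolute value. The sum over neurons is thus at most $18\sqrt d\,rD^2=72d^{6.5}Ar$ in absolute value.

Given also the first-layer noise of step 2, the sum $\sum_j\xi_{a_j}^{(2)}\sigma(h_j^{(2)}(x))$ is a centered Gaussian of variance at most $rA^2$. By (6) and $R\le\sqrt r$, w.h.p. all inputs satisfy
$$|f_2(x)|\le2rA+dRA\sqrt r\le2dAr .$$
Only examples with $yf_t<1$ contribute to $\Gamma_t$, so
$$\langle\Gamma_t,\Delta_t\rangle\le1+2dAr+72d^{6.5}Ar\le d^7Ar\le\eta K^2. \tag{9}$$

**The perceptron argument.** We have $\Delta_{t+1}=\Delta_t+\eta(\Gamma_t+\tau\xi^{(t+1)})$. By (7), (9) and $2T\le A$,
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+2\eta^2K^2+\frac{4T}A\eta^2K^2+4\eta^2K^2\le\|\Delta_t\|^2+8\eta^2K^2 .$$
So $\|\Delta_{T+2}\|\le\eta K\sqrt{8T}$. On the other hand, (7) and (8) give
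$$\langle\Delta_{T+2},U\rangle\ge\frac\eta2\sum_{t=2}^{T+1}\mathrm{err}_1(\theta^{(t)})-\frac{T\eta K\|U\|}A .$$
Combining the two bounds,
$$\frac1T\sum_{t=2}^{T+1}\mathrm{err}_1(\theta^{(t)})\le2K\|U\|\Big(\sqrt{8/T}+\frac1A\Big)\le\frac{30}{d^2}\le\frac1d .\qquad∎$$

## C Training from Initialization

For $u\in\{\pm1\}^d$, let $\chi_u(z)=\chi(u\odot z)$ and $y_u(z)=y(u\odot z)$. Expectations over $u$ are uniform.

### C.1 Sign-Invariant Starting Points

*Proof of Theorem 3.2.* Let $P_u$ be the law of the run on labels $y_u$, and let $\Gamma_u$ be its descent direction. Let $B_u$ be the event that some iterate has error below $0.49$ for these labels.

Clipping commutes with sign changes, so $\Gamma_u(u\cdot\theta)=u\cdot\Gamma(\theta)$. The mask and the optimizer also commute with sign changes, while the noise and the starting point have invariant laws. Hence $P_u(B_u)$ does not depend on $u$, and it suffices to bound its average.

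Let $P_0$ and $\Gamma_0$ correspond to uniformly random labels independent of $z$. For fixed $\theta$, each coordinate of an example's clipped gradient has the form $q_0(z)+yq_1(z)$ with $|q_1|\le A$. The corresponding coordinate of $\Gamma_u-\Gamma_0$ is
$$\mathbb E[y_uq_1]=\mathbb E[\chi_uq_1]\pm2pA .$$
By Lemma D.1(iii), its mean square over $u$ is at most $A^2(2^{2-d}+8p^2)\le9A^2p^2$. Since $P_0$ does not depend on $u$, Lemma D.2 and Jensen's inequality give
$$\mathbb E_u\mathrm{TV}(P_u,P_0)\le\frac{3Ap\sqrt{sT'}}{2\tau}\le\frac32d^{-3}.$$

If a fixed $\theta$ has error below $0.49$ for $y_u$, then $\mathbb E[\chi_u\,\mathrm{sign}f_\theta]>0.02-2p\ge0.01$. By Lemma D.1(iii) and Markov's inequality, this holds for at most a $10^4\cdot2^{1-d}$ fraction of the $u$. There are at most $m$ iterates, so
$$\mathbb E_uP_u(B_u)\le\tfrac32d^{-3}+10^4m\,2^{1-d}\le d^{-2}.\qquad∎$$

### C.2 Geometry at Initialization

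**Lemma C.1.** *The initialization is regular w.h.p.*

*Proof.* The first condition follows from the Gaussian tail bound. For the second, we begin by showing that $w\sim\mathcal N(0,I_d)$ is blind with probability at least $1-2^{-d/3}$.

Suppose $M'$ has at least $d/10$ zeros. Then the function multiplying $\chi$ in Definition 3.4 ignores at least $d/10-1$ coordinates. By Lemma D.1(ii), the correlation is at most $2^{1-d/20}\le2\beta$ for every $w$. The same argument shows that $w=0$ is blind.

There are at most $2^{0.47d}$ other choices of $M'$. Fix one, and condition on the magnitudes $|w_i|$. These determine the law of $\langle M'\odot w,z\rangle$. Group the thresholds $b$ by the value of
$$\big\lfloor\Pr_z[\langle M'\odot w,z\rangle>b]/\beta\big\rfloor,$$
and choose one representative from each of the at most $1/\beta+1$ groups. The threshold events are nested, so passing to a representative changes the correlation by at most $\beta$.

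The sign vector $u$ of $w$ is uniform. Substituting $z\mapsto u\odot z$ and using Lemma D.1(iii), the correlation at a representative has mean square at most $2^{1-d}$. It exceeds $\beta$ in absolute value with probability at most $2^{1-d}\beta^{-2}$. A union bound gives
$$\Pr[w\text{ is not blind}]\le2^{0.47d}(d+1)(1/\beta+1)\,2^{1-d}\beta^{-2}\le2^{-d/3}.$$

Let $H$ be the indicator of the vectors that are not blind. It is invariant under positive scaling. The second condition of Definition 3.5 therefore follows from $H^*(w_j^{(0)}/\sigma_0)\le2^{-d/10}$, where $H^*$ is defined in Lemma D.3. By that lemma and Markov's inequality, this fails for some $j$ with probability $O(m2^{-d/3+d/5})=e^{-\Omega(d)}$. ∎

### C.3 Forgetting the Initialization

*Proof of Lemma 3.10.* Consider a modified run that replaces $\Gamma$ by zero in all steps $t\le t^*$ and uses the true $\Gamma$ afterwards. For $t\le t^*$, its iterate has the law of
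$$M\odot\big(c_t\theta^{(0)}+v_tZ\big),\qquad Z\sim\mathcal N(0,I_N),\qquad c_t=\prod_{i\le t}(1-\eta_i\lambda_i)\in[0,1]. \tag{10}$$

**Before the forgetting time.** Fix $t<t^*$. By regularity, except with probability $2Ne^{-d/2}+m2^{-d/10}\le2^{-d/20}$, we have $\|Z\|_\infty\le\sqrt d$ and all vectors $c_tw_j^{(0)}+v_tZ_{w_j}$ are blind.

On this event, each surviving first-layer parameter has absolute value at most $2/(s\sqrt d)$, and $|a_j|\le2$. Hence $|f|\le4/\sqrt d<1$ on all inputs, so $\mathrm{err}_1=1$. Clipping is inactive. Blindness gives
$$\big|\mathbb E[y\,q\,\sigma'(h_j)]\big|\le2\beta+2p\le3p\qquad\text{for }q\in\{1,z_1,\dots,z_d\}.$$
The first-layer coordinates of $\Gamma$ are thus at most $6p$ in absolute value. Since $\sigma(h_j)=h_j\sigma'(h_j)$, we also have
$$|\Gamma_{a_j}|\le3p\,(|b_j|+\kappa\|w_j\|_1)\le3p .$$

Outside this event, clipping bounds every coordinate by $A$. Therefore
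$$\mathbb E\|M\odot\Gamma(\theta^{(t)})\|^2\le s\,(36p^2+A^22^{-d/20})\le37sp^2 .$$
By Lemma D.2, the true and modified runs are within total variation distance $p\sqrt{37sT'}/(2\tau)\le4d^{-49}$.

**From the forgetting time on.** Suppose $t^*\le T'$. In (10) at time $t^*$, replace every $w_j^{(0)}$ by zero. This shifts the mean of the Gaussian by at most $\sigma_0\sqrt{sd}$. Its law changes in total variation by at most
$$\frac{\sigma_0\sqrt{sd}}{2v_{t^*}}\le d^{-5/2}.$$
The new law is sign-invariant. The later iterates depend on the past only through $\theta^{(t^*)}$, so Theorem 3.2 applies to the rest of the run.

The total failure probability is at most $4d^{-49}+(T'+1)2^{-d/20}+d^{-5/2}+d^{-2}\le1/d$. ∎

### C.4 Final Guarantee

*Proof of Theorem 3.7(b).* By Lemma C.1, we may fix a regular initialization. The empty mask has error $1/2$, so let $1\le s\le m/d^{141}$.

We have $s(T+2)\le m/d^{120}$ and $\sigma_0\le1/m\le1/(sd)$. By (2),
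$$d^3\sqrt s\,\sigma_0\le d^{-5}/\sqrt m\le v_1,$$
so $t^*=1$. Since $v_0=0$, Lemma 3.10 proves the claim for all $t\ge1$.

It remains to treat $t=0$. A neuron that keeps an incoming weight also keeps its bias. The bias has magnitude $\sigma_0$, while the weights contribute at most $\sigma_0d^{-3/2}$. Every masked neuron is therefore affine on the input domain, and $F=\mathrm{sign}f_{\theta^{(0)}}$ is a halfspace in $z$.

A halfspace is monotone or antitone in each coordinate, so its total influence satisfies [16, Chapter 2]
$$\sum_J|J|\,\widehat F(J)^2=\sum_i|\widehat F(\{i\})|\le\sqrt d .$$
Its Fourier weight on sets with $|J|>d/4$ is thus at most $4/\sqrt d$. By Lemma D.1(ii) and Hoeffding's inequality, the Fourier weight of $\chi$ on sets with $|J|\le d/4$ is at most $2e^{-d/8}$. Cauchy–Schwarz now gives
$$|\mathbb E[yF]|\le2d^{-1/4}+\sqrt2e^{-d/16}+2p<0.02,$$
so $\mathrm{err}(\theta^{(0)})\ge0.49$. ∎

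## D Auxiliary Lemmas

**Lemma D.1 (Properties of the Task).**

*(i) The level $L$ is well defined, and (1) holds.*

*(ii) Every Fourier coefficient of $\chi$ has absolute value at most $2^{(1-d)/2}$. If $|q|\le1$ and $q$ ignores $n$ coordinates, then $|\mathbb E[\chi q]|\le2^{(1-n)/2}$.*

*(iii) For every $q:\{\pm1\}^d\to\mathbb R$, we have $\mathbb E_u(\mathbb E_z[\chi_uq])^2\le2^{1-d}\,\mathbb E[q^2]$.*

*Proof.* Both claims in (ii) follow from the identity
$$\chi(z)=\sqrt2\,\mathrm{Im}\prod_{l=1}^d\frac{1+\mathrm iz_l}{\sqrt2}.$$

For (iii), compute
$$\mathbb E[\chi_u\chi_{u'}]=\prod_l\cos\frac{\pi(u_l-u'_l)}4-\prod_l\cos\frac{\pi(u_l+u'_l)}4=\mathbb I[u=u']-\mathbb I[u=-u'].$$
Up to sign, the $\chi_u$ form an orthonormal family of size $2^{d-1}$. Bessel's inequality gives the claim.

For (i), let $p_\ell=\Pr[|S|=\ell]$. We have $p_1\ge1/d\ge d^5/\sqrt m>2^{1-d}=p_d$, and $p_{\ell+2}\ge p_\ell/d$ for odd $\ell<d$. So $L$ exists, $L<d$, and $p\le d\,p_{L+2}<d^6/\sqrt m$.

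The label is an odd function of $z$, so $\mathbb E[y]=0$. By symmetry among the coordinates,
$$|\mathbb E[(y-\chi)z_1]|=\frac2d\,\big|\mathbb E\big[\chi S\,\mathbb I[|S|=L]\big]\big|=\frac{2Lp}d .$$
Since $1\le L\le d$ and $|\mathbb E[\chi z_1]|\le2^{(1-d)/2}\le p/d$, the bounds on $\mu$ follow. ∎

**Lemma D.2 (Comparison of Noisy Runs; cf. [2]).** *Consider two runs with the same mask, optimizer and starting law. Suppose that at step $t$ they receive $M\odot(g_t+\tau\xi^{(t)})$ and $M\odot(g'_t+\tau\xi^{(t)})$, where $g_t$ and $g'_t$ are functions of the history. Their laws $P$ and $P'$ satisfy*
$$\mathrm{TV}(P,P')\le\frac1{2\tau}\Big(\mathbb E_{P'}\sum_t\|M\odot(g_t-g'_t)\|^2\Big)^{1/2}.$$

*Proof.* The chain rule and the formula for the divergence between Gaussians give
$$\mathrm{KL}(P'\|P)=\frac1{2\tau^2}\,\mathbb E_{P'}\sum_t\|M\odot(g_t-g'_t)\|^2 .$$
The claim follows from Pinsker's inequality. ∎

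**Lemma D.3 (Stein's Maximal Theorem for the Ornstein–Uhlenbeck Semigroup [19, Chapter III]).** *Let $W$ and $Z$ be independent standard Gaussian vectors in $\mathbb R^d$. For a bounded measurable function $H$, define*
$$H^*(w)=\sup_{\rho\in[0,1]}\Big|\mathbb E_Z\,H\big(\rho w+\sqrt{1-\rho^2}\,Z\big)\Big| .$$
*Then $\mathbb E[H^*(W)^2]\le C\,\mathbb E[H(W)^2]$, where $C$ is an absolute constant independent of $d$.*
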